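# Primal Central Paths and NP-Hardness of Riemannian Shortcuts in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a linear program over a polytope with $m$ inequalities, equipped with the logarithmic barrier. The least number of short steps leading from the analytic center to an approximate solution is of order $1+\sigma$, where $\sigma$ is the Riemannian distance to the set of such solutions. Nesterov and Nemirovski showed that the central path loses at most a factor $m^{1/4}$ against this benchmark, up to logarithms. We prove that no polynomial-time short-step method has a smaller exponent unless P = NP: for every $\delta>0$, it is NP-hard to distinguish $\sigma\le m^{\delta}$ from $\sigma\ge m^{1/4-\delta}$. More precisely, assume P ≠ NP and ignore arbitrarily small powers of $m$. Then the best guarantee for a polynomial-time short-step method is $1+\sigma+m^{1/4}\sigma^{1/2}$ steps, and the central path attains it for relative accuracies between $1/m$ and $1/2$. From an arbitrary interior starting point, the best guarantee is $m^{1/2}(1+\sigma)$ steps.

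**Keywords** Interior-point methods · Central path · Riemannian distance · Linear programming · Hardness of approximation · Lossless expanders

**Mathematics Subject Classification** 90C51 · 90C05 · 90C60 · 68Q17 · 53C22

## 1 Introduction

A short-step interior-point method has to choose a route through the feasible set, and the usual choice is the central path. We ask whether an efficient algorithm can choose a substantially shorter one. Consider a linear program in Karmarkar's form [12]:

$$c_*=\min\{\langle c,x\rangle : x\in\operatorname{cl}Q\},\qquad Q=\{x\in R^m:\ x>0,\ Ax=0,\ \langle e,x\rangle=m\}. \tag{1.1}$$

Here $e$ is the all-ones vector, $Ae=0$, and the objective is not constant on $Q$. The logarithmic barrier $f(x)=-\sum_i\ln x_i$ is an $m$-self-concordant barrier for $Q$, and its minimizer is $e$. Any polytope with $m$ inequalities takes this form once we divide the slacks by their values at the analytic center. The *central path* is

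$$x(t)=\operatorname*{argmin}_{x\in Q}\{t\langle c,x\rangle+f(x)\},\qquad t\ge0. \tag{1.2}$$

The Hessian of $f$ defines the local norm $\|h\|_x=(\sum_i h_i^2/x_i^2)^{1/2}$. The *length* of a curve is the integral of the local norm of its velocity.

**Definition 1.1** Let $\bar x\in Q$ and $\mathcal T\subset Q$. The *Riemannian distance* $\sigma(\bar x,\mathcal T)$ is the infimum of the lengths of curves in $Q$ from $\bar x$ to $\mathcal T$. A move from $x\in Q$ to $y\in Q$ is a *short step* if $\|y-x\|_x\le\frac12$. We write $N(\bar x,\mathcal T)$ for the least number of short steps leading from $\bar x$ to $\mathcal T$.

A *polynomial-time short-step method* is any algorithm that, given rational data, outputs such a sequence of steps in time polynomial in the input length. It need not use Newton directions or stay near the central path. It may even solve the problem first and plan its route afterwards.

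For $\epsilon\in(0,1)$, the target in (1.1) is

$$Q_\epsilon=\{x\in Q:\ \langle c,x\rangle-c_*\le\epsilon(\langle c,e\rangle-c_*)\}.$$

Let $\sigma_\epsilon=\sigma(e,Q_\epsilon)$, and let $\rho_\epsilon$ be the length of the central path up to its first point in $Q_\epsilon$.

Nesterov and Todd [16] related the number of short steps to the Riemannian distance. They proposed geodesics as a guide for designing methods, and proved that the primal-dual central path is within a factor $\sqrt2$ of a shortest curve. For the primal path, Nesterov and Nemirovski [14, Theorem 5.3] proved that

$$\rho_\epsilon\le O(1)\Big(1+m^{1/4}\sqrt{\sigma_\epsilon(\sigma_\epsilon+\ln m)}\Big), \tag{1.3}$$

where $O(1)$ stands for a positive absolute constant. Their result holds for every $\nu$-self-concordant barrier on a bounded set, with $\nu$ in place of $m$. A bounded variant of [14, Example 1.1] shows that a loss of this order does occur.

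*Example 1.1* Let $x=(z,y,u)\in R^n\times R^{n^2}\times R$, and let $\mu(z)$ denote the mean of the entries of $z$. We minimize $u$ subject to

$$x\ge0,\qquad \langle e,x\rangle=m,\qquad \mu(z)=2-u.$$

On the central path $z=(2-u)e$, so that $\rho_{1/2}\ge\sqrt n\ln\frac32$. We may instead put the whole increase of $z$ into its first entry, keeping the entries of $y$ equal to each other. This gives $\sigma_{1/2}\le1+\ln(n+2)$. Hence the ratio $\rho_{1/2}/\sigma_{1/2}$ is at least of order $m^{1/4}/\ln m$.

In this example the shortcut is easy to see. One could therefore hope for a method that finds shortcuts whenever they exist, and needs about $\sigma_\epsilon$ steps on every instance. We show that, unless P = NP, no polynomial-time method can even lower the exponent in (1.3). Our results are as follows, with $\delta>0$ arbitrary and fixed.

- *The threshold.* For fixed $\epsilon\le\frac12$, it is NP-hard to distinguish $\sigma_\epsilon\le m^\delta$ from $\sigma_\epsilon\ge m^{1/4-\delta}$. In the hard instances the central path is a straight segment.
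- *All scales of the distance.* For fixed rational $a\in[0,\frac12)$, it is NP-hard to distinguish $\sigma_\epsilon\le m^{a+\delta}$ from $\sigma_\epsilon\ge m^{1/4+a/2-\delta}$. Conversely, up to logarithms, $1+\sigma_\epsilon+m^{1/4}\sigma_\epsilon^{1/2}$ steps can be achieved in polynomial time for every $\epsilon$. For $\epsilon\ge1/m$, the central path itself achieves this.
- *Other settings.* The exponent $1/4$ is also the threshold for reaching a plane from the center of a simplex. For an arbitrary interior starting point, the threshold exponent is $1/2$.

These statements concern the number of short steps. They do not bound the running time of linear programming, and they do not apply to methods with unrestricted step lengths.

Let us relate them to earlier work. The constructions in [1, 7] produce long or winding central paths, and thus limit methods that stay near that path. The instance-wise guarantee in [2] also compares a method with trajectories in a neighborhood of the central path. Here all trajectories compete. For the simplex method, finding a shortest route to the optimum is NP-hard; see [6] and the references there.

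Our reduction hides the coordinate direction of Example 1.1 inside a linear subspace. It is therefore related to the hardness of finding sparse solutions of linear systems [3, 4], and to recent work on analytic sparsity [5], low-rank matrices [9] and short lattice vectors [11]. We need a gap for nonnegative vectors that ignores small entries and is almost linear in the total number of variables, and we prove it directly. Describing a hidden witness by tables of polynomial evaluations is a familiar device in such reductions, and consistency of marginals is the idea behind the Sherali–Adams relaxations [18]. The main outside tools are the expanders of Guruswami, Umans and Vadhan [10] and the Loomis–Whitney inequality [13].

Section 2 collects the facts we need about the logarithmic barrier. Section 3 gives upper bounds on the lengths of two computable paths. In Sect. 4 we construct subspaces in which sparse nonnegative directions are hard to detect. Section 5 contains the main results, for the standard minimization problem (Sect. 5.1), the feasibility problem (Sect. 5.2), and arbitrary starting points (Sect. 5.3).

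## 2 Logarithmic Barrier and Short Steps

In this section, $Q$ is a nonempty intersection of the open positive orthant of $R^m$, $m\ge2$, with an affine subspace. Logarithms of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm. We begin with known facts [14–16].

**Proposition 2.1**

(i) *For all $x,y\in Q$,*

$$\sigma(x,y)\ge\|\ln x-\ln y\|\ge m^{-1/2}|f(x)-f(y)|. \tag{2.1}$$

(ii) *For every $\bar x\in Q$ and every nonempty $\mathcal T\subset Q$,*

$$\sigma(\bar x,\mathcal T)\le N(\bar x,\mathcal T)\le1+3\sigma(\bar x,\mathcal T). \tag{2.2}$$

(iii) *For problem* (1.1), *we have $\langle c,x(t)\rangle-c_*\le m/t$. The length of the central path over $[0,t]$ is at most*

$$\ln2+\sqrt{f(x(t))\,\ln\max\{1,4t\|c\|_e^*\}}, \tag{2.3}$$

*where $\|c\|_e^*$ is the Euclidean norm of the projection of $c$ onto the subspace parallel to $Q$.*

Item (i) holds because $x\mapsto\ln x$ maps the orthant isometrically onto Euclidean space. For (ii), the segment spanned by a short step has length at most $\ln2$, while two points at distance at most $\ln\frac32$ are one short step apart. Inequality (2.3) is Lemma 4.1(ii) of [14] with $t_0=0$; note that $\min_Qf=f(e)=0$.

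A piece of the central path of length $\rho$ is traced by the standard scheme in $O(1)(1+\rho)$ short steps; see [14, (5.24)] and [16]. The same is true of a straight segment. With the usual rounding, both can be done in rational arithmetic.

We shall need two estimates for segments. A related logarithmic factor for straight lines in Hessian metrics appears in [17].

**Lemma 2.1** *Let $x,y\in Q$ and $v=\ln y-\ln x$. The length of the segment $[x,y]$ is at most*

$$\min\Big\{2\sqrt m\,\|v\|_\infty,\ \big(2+4\sqrt{\lceil\log_2m\rceil}\big)\|v\|\Big\}. \tag{2.4}$$

*Proof* At time $\tau\in[0,1]$, the relative velocity of coordinate $i$ is $\phi_\tau(y_i/x_i)$, where

$$\phi_\tau(\xi)=\frac{\xi-1}{1+\tau(\xi-1)}.$$

This function increases in $\xi>0$, and $\int_0^1|\phi_\tau(\xi)|\,d\tau=|\ln\xi|$. If $|v_i|\le b$, then

$$|\phi_\tau(y_i/x_i)|\le|\phi_\tau(\exp b)|+|\phi_\tau(\exp(-b))|.$$

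Hence a set $I$ of coordinates contributes at most $2\sqrt{|I|}\max_{i\in I}|v_i|$ to the length. Taking all coordinates gives the first bound.

For the second bound, let

$$I_j=\{i:\ 2^{-j}\|v\|<|v_i|\le2^{1-j}\|v\|\},\qquad 1\le j\le\lceil\log_2m\rceil.$$

The set $I_j$ contributes at most $4(\sum_{i\in I_j}v_i^2)^{1/2}$. The remaining coordinates satisfy $|v_i|\le\|v\|/m$ and contribute at most $2\|v\|$. Add these estimates and apply the Cauchy inequality. □

## 3 Upper Bounds on Lengths of Computable Paths

Let $Q$ be as in (1.1). For moderate accuracy, the argument of [14] gives more than (1.3).

**Proposition 3.1** *For every $\epsilon\in(0,1)$,*

$$\rho_\epsilon\le\ln2+m^{1/4}\sqrt{\sigma_\epsilon\ln(4m/\epsilon)}. \tag{3.1}$$

*Proof* Put $g=\langle c,e\rangle-c_*$, and let $t$ be the time at which the central path enters $Q_\epsilon$. By Proposition 2.1(iii), $t\le m/(\epsilon g)$. The unit ball around $e$ in the affine hull of $Q$ lies in $\operatorname{cl}Q$, so $\|c\|_e^*\le g$.

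By (1.2), the point $x(t)$ minimizes $f$ over $Q_\epsilon$. Thus $f(x(t))\le\sqrt m\,\sigma_\epsilon$ by (2.1). Substitute these estimates into (2.3). □

The dependence on $\epsilon$ can be removed by going straight to the end point.

**Theorem 3.1** *Let $\mathcal T\subset Q$ be nonempty, convex and closed in $Q$, and put $\sigma=\sigma(e,\mathcal T)$. If $x\in\mathcal T$ and $f(x)\le1+\min_{\mathcal T}f$, then the segment $[e,x]$ has length at most*

$$O(1)\big(1+\sigma+m^{1/4}\sigma^{1/2}\big)\ln m. \tag{3.2}$$

*Proof* We use the elementary inequality

$$\exp\xi-1-\xi\ge\frac{\xi^2}{2+|\xi|},\qquad\xi\in R. \tag{3.3}$$

Let $x^*$ minimize $f$ over $\mathcal T$. The optimality condition is

$$\sum_i y_i/x_i^*\le m,\qquad\forall y\in\mathcal T. \tag{3.4}$$

Fix $y\in\mathcal T$. If $x_i^*\le m^{-2}$, then $y_i\le mx_i^*\le\sqrt{x_i^*}$, whence $|\ln x_i^*|\le2|\ln y_i|$. For all other $i$ we have $|\ln x_i^*|\le2\ln m$. Since $\langle e,x^*\rangle=m$,

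$$\sum_i(x_i^*-1-\ln x_i^*)=f(x^*)\le f(y)\le\sqrt m\,\|\ln y\|.$$

Apply (3.3) to the second group of coordinates and take the infimum over $y$. In view of (2.1), we get

$$\|\ln x^*\|^2\le4\sigma^2+2(1+\ln m)\sqrt m\,\sigma.$$

Finally, put $v=\ln x-\ln x^*$. By (3.4), $\sum_i(\exp v_i-1-v_i)\le f(x)-f(x^*)\le1$. So (3.3) gives $\|v\|^2\le2+\|v\|$, that is, $\|v\|\le2$. Now use the second bound of Lemma 2.1. □

Suppose that the data are rational and $\mathcal T$ is the intersection of $Q$ with a polyhedron. Then a suitable rational $x$ can be found in polynomial time [8]. Also, $\sigma$ is polynomially bounded in the input length, because $\mathcal T$ contains a rational point of polynomial size. Thus some polynomial-time short-step method attains (3.2).

## 4 Subspaces with Hidden Sparse Rays

The shortcut in Example 1.1 follows a sparse nonnegative direction. We now associate a subspace with a Boolean formula. If the formula is satisfiable, the subspace contains such a direction. If it is not, every nonnegative vector of the subspace is spread over many coordinates.

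Fix an integer $r\ge3$. Let $\Phi$ be a 3-CNF formula with $L$ clauses, each on three distinct variables. By repeating clauses, we may assume $L\ge r^3$. Number the satisfying assignments of each clause by $k=1,\dots,7$.

Introduce a coordinate for every pair of clauses and every variable that they share. Pad the list of coordinates to length $J=2L^2$, and put $V=\mathbb F_2^J$. Define $d_{ik}\in V$ as follows. In a coordinate involving clause $i$, it holds the value that the $k$th assignment of this clause gives to the shared variable. Its other coordinates are zero. Then

$$\Phi\text{ is satisfiable}\iff d_{1k_1}+\dots+d_{Lk_L}=0\ \text{ for some }k_1,\dots,k_L. \tag{4.1}$$

The partial sums in (4.1) form a path in a layered network of exponential width. We shall replace this network by polynomially many hashed copies of polynomial width.

Let $\Lambda$ be the power of two with $2L\le\Lambda<4L$, and set

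$$\theta=\Lambda^{-r},\qquad h=\Lambda^{r(r+3)},\qquad q=h\Lambda^{r+3},\qquad K=h^{r^2-r-1}. \tag{4.2}$$

Since $J\le\Lambda^2$ and $\Lambda\ge r^3$, we have

$$q^r=h^{r+1},\qquad \frac{Jhr}{q}\le\frac{\theta}{r^2},\qquad \theta h>2,\qquad 7L\le h. \tag{4.3}$$

Let $\mathbb F$ be the field with $q$ elements, and $\Sigma=\mathbb F^r$. Let $E$ be an irreducible polynomial of degree $J$ over $\mathbb F$. In characteristic two it can be found deterministically in polynomial time [19]. Regard $v\in V$ as a polynomial of degree less than $J$, and for $\xi\in\mathbb F$ put

$$g_\xi(v)=\Big(v(\xi),\ (v^h\bmod E)(\xi),\ \dots,\ (v^{h^{r-1}}\bmod E)(\xi)\Big)\in\Sigma.$$

As $h$ is a power of two, each map $g_\xi$ is additive. The following expansion property is Theorem 3.3 of [10], with the constant $q-(J-1)(h-1)r$ slightly weakened.

**Proposition 4.1** *If $U\subset V$ and $|U|\le h^r$, then $\sum_{\xi\in\mathbb F}|g_\xi(U)|\ge(q-Jhr)|U|$.*

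For a tuple $s=(s_1,\dots,s_l)$ over $\mathbb F$, write $g_s=(g_{s_1},\dots,g_{s_l})$. For any tuple, the subscript $-j$ means that its $j$th component is deleted. The *density* of a subset of $\mathbb F^l$ is its uniform probability, and $\mathbf E$ denotes the uniform average.

**Lemma 4.1** *Let $U\subset V$ and $|U|\le hK$. Then*

$$\mathbf E_{t\in\mathbb F^{r-1}}|g_t(U)|\ge(1-\theta/r)|U|. \tag{4.4}$$

*Moreover, there are sets $P(v)\subset\mathbb F^{r-1}$, $v\in U$, each of density at least $1-\theta/r$, such that*

$$v\ne v',\quad t\in P(v)\cap P(v')\quad\Longrightarrow\quad g_t(v)\ne g_t(v'). \tag{4.5}$$

*Proof* Since $hK=(h^r)^{r-1}$, there is an injection $(\ell_1,\dots,\ell_{r-1})$ of $U$ into $\{1,\dots,h^r\}^{r-1}$. We replace its components by hash values one at a time. Put

$$F_j=(g_{t_1},\dots,g_{t_j},\ell_{j+1},\dots,\ell_{r-1}),\qquad0\le j\le r-1.$$

Fix $t_1,\dots,t_{j-1}$, and choose one preimage in $U$ for each value of $F_{j-1}$. Group these preimages according to the components of $F_{j-1}$ other than the $j$th. Each group has at most $h^r$ elements, and different groups have disjoint images under $F_j$. Proposition 4.1, applied to each group, gives

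$$\sum_{t_j\in\mathbb F}|F_j(U)|\ge(q-Jhr)\,|F_{j-1}(U)|.$$

Hence $\sum_t|g_t(U)|\ge D|U|$, where $D=(q-Jhr)^{r-1}$. By (4.3), $D\ge(1-\theta/r)q^{r-1}$, and (4.4) follows.

Next, join each $v\in U$ to all pairs $(t,g_t(v))$. By the estimate just proved, every subset $U'\subset U$ has at least $D|U'|$ neighbors. Hall's theorem, applied to $D$ copies of each $v$, assigns to the elements of $U$ disjoint sets of $D$ neighbors. Let $P(v)$ consist of the first components of the pairs assigned to $v$. □

Applying the lemma to $U=\{0,v\}$, we see that

$$v\ne0\quad\Longrightarrow\quad\{s\in\mathbb F^r: g_s(v)=0\}\ \text{ has density at most }2\theta/r\le\theta. \tag{4.6}$$

The next lemma will prevent a flow from concentrating on a few exceptional hash functions.

**Lemma 4.2** *Let $\psi$ be a function on $\mathbb F^r$, and let $\psi^1,\dots,\psi^r$ be functions on $\mathbb F^{r-1}$ with $0\le\psi(s)\le\psi^j(s_{-j})$ for all $s$ and $j$. If $B\subset\mathbb F^r$ has density at most $\theta$, then*

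$$\mathbf E[1_B\,\psi]\le\frac{\theta^{1/r}}{r}\sum_{j=1}^r\mathbf E\,\psi^j. \tag{4.7}$$

*Proof* For $\tau\ge0$, let $\pi$ be the density of $\{s\in B:\psi(s)>\tau\}$. Let $\pi_j$ be the density of the image of this set under $s\mapsto s_{-j}$. The Loomis–Whitney inequality [13] states that $\pi^{r-1}\le\prod_j\pi_j$. Since $\pi\le\theta$,

$$\pi\le\theta^{1/r}\Big(\prod_j\pi_j\Big)^{1/r}\le\frac{\theta^{1/r}}r\sum_j\pi_j.$$

Here $\pi_j$ is at most the density of $\{\psi^j>\tau\}$. Integration over $\tau$ gives (4.7). □

We can now define the subspace. For each $s\in\mathbb F^r$, consider a network with nodes $(i,w)$, where $0\le i\le L$ and $w\in\Sigma^r$. Its $i$th layer consists of the arcs

$$(i-1,w)\longrightarrow\big(i,\ w+g_s(d_{ik})\big),\qquad w\in\Sigma^r,\quad k=1,\dots,7.$$

Parallel arcs are kept distinct. The arc just displayed carries a variable $z_{is}(w,k)$. The total number of variables is

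$$n=7L\,q^r\,|\Sigma|^r=7L\,h^{(r+1)^2}. \tag{4.8}$$

Let $\mathcal Z\subset R^n$ be given by the following homogeneous linear conditions.

1. *Conservation.* In each network, inflow equals outflow at every node $(i,w)$ with $0<i<L$.
2. *Consistency.* For all $i,j,k$ and $u\in\Sigma^{r-1}$, the sum $\sum_{w:\,w_{-j}=u}z_{is}(w,k)$ does not depend on $s_j$. We denote it by $z^j_{it}(u,k)$, where $t=s_{-j}$.
3. *Boundary condition.* All arcs leaving nodes $(0,w)$ with $w\ne0$ and all arcs entering nodes $(L,w)$ with $w\ne0$ carry one common value.

Each inner node has seven incoming and seven outgoing arcs, so $e\in\mathcal Z$. By conditions 1 and 2, all layers of all networks carry the same total flow. We call $z\in\mathcal Z$ *normalized* if $z\ge0$ and this total equals one. An arc is then *heavy* if its flow is at least $1/K$, and *light* otherwise.

A normalized $z$ defines a random path. Choose $s$ uniformly. In network $s$, choose an arc of the first layer with probability equal to its flow. Then leave each node along an arc chosen with probability proportional to its flow. By conservation, the $i$th arc of the path has distribution $z_{is}$, given $s$.

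**Lemma 4.3** *If $\Phi$ is unsatisfiable and $z\in\mathcal Z$ is normalized, then the random path contains a light arc with probability at least $\frac12$.*

*Proof* We build a short list of candidate partial sums at each level. We then show that a path of heavy arcs must at some level stop being identified by these lists, and that this is unlikely.

(1) For $0<i<L$ and $v\in V$, let $H_i(v)$ be the set of those $s$ for which a heavy arc leaves the node $(i,g_s(v))$ of network $s$. Let $V_i$ be the set of $v$ for which $H_i(v)$ has density greater than $\theta$. We claim that $|V_i|<hK$.

Otherwise, choose $U\subset V_i$ with $|U|=hK$. For $t\in\mathbb F^{r-1}$, put

$$C_t=\Big\{u\in\Sigma^{r-1}:\ \sum_kz^r_{i+1,t}(u,k)\ge1/K\Big\}.$$

Then $|C_t|\le K$. If $s\in H_i(v)$, then $g_t(v)\in C_t$ for $t=s_{-r}$. So for each $v\in U$, this inclusion holds for a set of $t$ of density greater than $\theta$. Using (4.4), we obtain

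$$(1-\theta/r)|U|\le\mathbf E_t|g_t(U)|\le K+(1-\theta)|U|.$$

This gives $\theta h(1-1/r)\le1$, contrary to (4.3).

(2) For $0<i<L$, let $P_i(v)$, $v\in V_i$, be the sets provided by Lemma 4.1 for $U=V_i$. Put $P_0(0)=\mathbb F^{r-1}$. For all other pairs $(i,v)$, including all those with $i=L$, put $P_i(v)=\emptyset$. Then (4.5) holds at every level. Define

$$G_i(v)=\{s\in\mathbb F^r:\ s_{-j}\in P_i(v)\ \text{ for all }j\}.$$

For the last level, put $H_L(0)=\emptyset$ and $H_L(v)=\{s:g_s(v)=0\}$ for $v\ne0$. Finally, let

$$B_i(v)=H_i(v)\setminus G_i(v),\qquad1\le i\le L,\quad v\in V.$$

Every set $B_i(v)$ has density at most $\theta$. For $i=L$, this is (4.6). For $i<L$ and $v\notin V_i$, it follows from the definition of $V_i$. For $v\in V_i$, the complement of $G_i(v)$ has density at most $r\cdot\theta/r$.

(3) Let $(w_{i-1},k_i)$ be the index of the $i$th arc of the random path. Put $v_0=0$ and $v_i=v_{i-1}+d_{ik_i}$.

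Suppose that all arcs of the path are heavy. The common value in the boundary condition is at most $1/(7(|\Sigma|^r-1))<1/K$. So the path starts at $(0,0)$ and ends at $(L,0)$. By additivity, it visits the nodes $(i,g_s(v_i))$. By (4.1), $v_L\ne0$. Hence $s\in H_i(v_i)$ for all $1\le i\le L$.

We have $s\in G_0(v_0)$ and $s\notin G_L(v_L)$. At the first index $i$ with $s\notin G_i(v_i)$, the following event occurs:

$$\mathcal E_i:\qquad w_{i-1}=g_s(v_{i-1}),\qquad s\in G_{i-1}(v_{i-1})\cap B_i(v_i).$$

It is therefore enough to prove that $\Pr(\mathcal E_i)\le\theta^{1/r}$ for each $i$, because $L\theta^{1/r}=L/\Lambda\le\frac12$.

(4) Fix $i$. For $v\in V$ and $k\le7$, define

$$\psi_{vk}(s)=1_{G_{i-1}(v)}(s)\,z_{is}(g_s(v),k),\qquad \psi^j_{vk}(t)=1_{P_{i-1}(v)}(t)\,z^j_{it}(g_t(v),k).$$

Since $z\ge0$, we have $\psi_{vk}(s)\le\psi^j_{vk}(s_{-j})$. For fixed $t$, the values $g_t(v)$ with $t\in P_{i-1}(v)$ are distinct by (4.5). Hence

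$$\sum_{v,k}\psi^j_{vk}(t)\le\sum_{u,k}z^j_{it}(u,k)=1.$$

Given $s$, the probability that $v_{i-1}=v$, $w_{i-1}=g_s(v)$ and $k_i=k$ is at most $z_{is}(g_s(v),k)$. Thus, by Lemma 4.2,

$$\Pr(\mathcal E_i)\le\sum_{v,k}\mathbf E\big[1_{B_i(v+d_{ik})}\,\psi_{vk}\big]\le\frac{\theta^{1/r}}r\sum_{j=1}^r\mathbf E\sum_{v,k}\psi^j_{vk}\le\theta^{1/r}.\qquad\square$$

Recall that $\mu(z)$ is the mean of the entries of $z$.

**Theorem 4.1** *Fix $\gamma\in(0,1)$. From a 3-CNF formula $\Phi$ one can construct, in deterministic polynomial time, a rational subspace $\mathcal Z\subset R^n$ containing $e$, with $n$ larger than any prescribed constant, such that:*

(i) *If $\Phi$ is satisfiable, then $\mathcal Z$ contains a nonzero $0/1$ vector with at most $n^\gamma$ ones.*

(ii) *If $\Phi$ is unsatisfiable, then every nonnegative $z\in\mathcal Z$ has at least $n^{1-\gamma}$ entries not smaller than $n^{-\gamma}\mu(z)$.*

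*Proof* Use the construction above with $r=\lceil2/\gamma\rceil$. For fixed $r$, it has polynomial size, and repeating clauses makes $n$ as large as required. By (4.3) and (4.8),

$$h^{(r+1)^2}\le n\le h^{(r+1)^2+1}.$$

It follows that

$$h^{r+2}\le n^{1/r}\le n^\gamma,\qquad h^{r^2-1}\ge n^{1-2/r}\ge n^{1-\gamma}. \tag{4.9}$$

(i) Take a solution of (4.1), with partial sums $v_i$. Put $z_{is}(w,k)=1$ if $w=g_s(v_{i-1})$ and $k=k_i$, and let all other entries be zero. In each network this is a path from $(0,0)$ to $(L,0)$, so conditions 1 and 3 hold. The sum in condition 2 is the indicator of $(u,k)=(g_{s_{-j}}(v_{i-1}),k_i)$, which does not depend on $s_j$. The number of ones is $Lq^r\le h^{r+2}\le n^\gamma$.

(ii) The case $z=0$ is trivial, so let $z$ be normalized. Then $n\mu(z)=Lq^r$. By Lemma 4.3, the expected number of light arcs on the random path is at least $\frac12$. In other words, the light arcs of all networks together carry flow at least $q^r/2$.

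The arcs with flow below $\mu(z)/(4L)$ carry at most $q^r/4$ in total. The other light arcs therefore carry at least $q^r/4$, and each of them carries less than $1/K$. Their number is at least

$$Kq^r/4=h^{r^2}/4\ge h^{r^2-1}\ge n^{1-\gamma}.$$

Since $4L\le h\le n^\gamma$, each of these arcs has flow at least $n^{-\gamma}\mu(z)$. □

## 5 Applications

We now place the subspace $\mathcal Z$ inside Example 1.1. The resulting lower bounds match the upper bounds of Sect. 3.

### 5.1 Standard Minimization Problem

The following theorem is the main result of the paper.

**Theorem 5.1** *Fix a rational $a\in[0,\frac12)$ and $\delta>0$. From a 3-CNF formula $\Phi$ one can construct, in deterministic polynomial time, a problem* (1.1) *with rational data and with $m$ larger than any prescribed constant, such that for every $\epsilon\in[\frac1m,\frac12]$:*

(i) *The central path is a straight segment, and $m^{1/4+a/2-\delta}\le\rho_\epsilon\le m^{1/4+a/2+\delta}$.*

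(ii) *If $\Phi$ is satisfiable, then $\sigma_\epsilon\le m^{a+\delta}$.*

(iii) *If $\Phi$ is unsatisfiable, then $\|\ln x\|\ge m^{1/4+a/2-\delta}$ for all $x\in Q_\epsilon$. In particular, $\sigma_\epsilon\ge m^{1/4+a/2-\delta}$.*

*Proof* (1) Choose a rational $\gamma$ with $0<\gamma<\min\{\delta,1\}$, and let $\mathcal Z\subset R^n$ be given by Theorem 4.1. Put

$$\kappa=\big\lceil n^{4a/(1-2a)}\big\rceil,\quad M=\lceil2n^\gamma\rceil,\quad p=\kappa n,\quad p'=4\kappa M^2n^2,\quad m=p+p'+1.$$

Let $\mathcal Z_\kappa\subset R^p$ be obtained from $\mathcal Z$ by repeating each coordinate $\kappa$ times. For $x=(z,y,u)\in R^p\times R^{p'}\times R$, we minimize $u$ over the closure of

$$Q=\{x>0:\ z\in\mathcal Z_\kappa,\ \ \mu(z)=1+2M(1-u),\ \ \langle e,x\rangle=m\}. \tag{5.1}$$

This set contains $e$. The equation for $\mu(z)$ can be written as $\mu(z)+2Mu=(1+2M)\langle e,x\rangle/m$, so the problem has the form (1.1).

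(2) Let $b\in\mathcal Z_\kappa$ be a $0/1$ vector with $k>0$ ones; then $k\ge\kappa$. The segment

$$x_b(\tau)=\Big(e+\tau\,\frac{2Mp}{k}\,b,\ \ \Big(1-\tau\,\frac{2Mp-1}{p'}\Big)e,\ \ 1-\tau\Big),\qquad0\le\tau<1, \tag{5.2}$$

lies in $Q$, because $2Mp/p'=1/(2Mn)\le\frac12$. Taking $b=e$ shows that $c_*=0$. Thus $Q_\epsilon=\{x\in Q:u\le\epsilon\}$.

We bound the length of (5.2) over $[0,1-\epsilon]$ block by block. The $z$-block contributes at most $\sqrt k\ln(1+2Mp)\le\sqrt k\ln m$. The $y$-block contributes at most

$$-\sqrt{p'}\,\ln\Big(1-\frac1{2Mn}\Big)\le\frac{\sqrt{p'}}{Mn}=2\sqrt\kappa.$$

The last coordinate contributes $\ln(1/\epsilon)\le\ln m$. So the length is at most

$$4\sqrt k\,\ln m. \tag{5.3}$$

(3) For fixed $u$, the sums of the entries of $z$ and of $y$ are fixed. The barrier is then minimized by making each block constant, which is feasible since $e\in\mathcal Z_\kappa$. Hence the central path runs along (5.2) with $b=e$. By (2.1) and (5.3),

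$$\sqrt{\kappa n}\le\sqrt p\,\ln(1+M)\le\rho_\epsilon\le4\sqrt{\kappa n}\,\ln m. \tag{5.4}$$

If $\Phi$ is satisfiable, Theorem 4.1(i) provides $b$ with $k\le\kappa n^\gamma$. Therefore

$$\sigma_\epsilon\le4\sqrt\kappa\,n^{\gamma/2}\ln m. \tag{5.5}$$

Let $\Phi$ be unsatisfiable and $x\in Q_\epsilon$. Then $u\le\frac12$, so $\mu(z)\ge M\ge2n^\gamma$. By Theorem 4.1(ii), at least $\kappa n^{1-\gamma}$ entries of $z$ are at least 2. Therefore

$$\|\ln x\|\ge\sqrt{\kappa n}\;n^{-\gamma/2}\ln2. \tag{5.6}$$

(4) We express these bounds in terms of $m$. Put $m_0=n^{2/(1-2a)}$. Then $m_0^{2a}\le\kappa\le2m_0^{2a}$ and $n^2=m_0^{1-2a}$. Also $M\le3n^\gamma$, so $\kappa n^2\le m\le38\kappa n^{2+2\gamma}$. It follows that

$$n\le\sqrt m,\qquad m^{1-\gamma}/76\le m_0\le m.$$

Consequently,

$$\sqrt\kappa\le\sqrt2\,m^a,\qquad n^{\gamma/2}\le m^{\gamma/4},\qquad \tfrac19\,m^{1/4+a/2-\gamma/2}\le\sqrt{\kappa n}\le\sqrt2\,m^{1/4+a/2}.$$

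Since $\gamma<\delta$, inequalities (5.4)–(5.6) give all three claims once $n$ exceeds a suitable constant. □

**Corollary 5.1** *Fix a rational $\epsilon\in(0,\frac12]$ and $\delta\in(0,\frac18)$. For problems* (1.1), *it is NP-hard to approximate either $\sigma_\epsilon$ or $N(e,Q_\epsilon)$ within a factor $m^{1/4-\delta}$. It is also NP-hard to distinguish $\rho_\epsilon/\sigma_\epsilon\le m^\delta$ from $\rho_\epsilon/\sigma_\epsilon\ge m^{1/4-\delta}$.*

*Proof* Apply Theorem 5.1 with $a=0$ and with $\delta/3$ in place of $\delta$, and use (2.2). □

Thus it is NP-hard to tell whether a given central path is almost a shortest route or almost as bad as (1.3) permits. We can also list all power-type guarantees available to efficient methods.

**Corollary 5.2** *Assume* P ≠ NP. *Fix a rational $\epsilon\in(0,\frac12]$ and $\alpha,\beta\ge0$. The following statements are equivalent.*

(a) *For some constant $C$, there is a polynomial-time short-step method that, on every problem* (1.1), *gets from $e$ to $Q_\epsilon$ in at most $Cm^\alpha(1+\sigma_\epsilon)^\beta(1+\ln m)^C$ steps.*

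(b) *Tracing the central path gives a bound of this form.*

(c) *$\alpha\ge\frac14$ and $2\alpha+\beta\ge1$.*

*Proof* Condition (c) is equivalent to

$$\alpha+\beta a\ge\tfrac14+\tfrac a2,\qquad\forall a\in[0,\tfrac12]. \tag{5.7}$$

Assume (c). If $1+\sigma_\epsilon=m^a$ with $a\le\frac12$, the required bound follows from (3.1) and (5.7). If $1+\sigma_\epsilon>\sqrt m$, then $m^\alpha(1+\sigma_\epsilon)^\beta\ge\sqrt m$. In this case we use $\rho_\epsilon\le O(1)\sqrt m\ln(4m/\epsilon)$, which follows from (3.1) and $\sigma_\epsilon\le\rho_\epsilon$. So (c) implies (b), and (b) implies (a).

Suppose that (a) holds and (c) fails. Choose a rational $a\in[0,\frac12)$ and $\delta>0$ with

$$\alpha+\beta(a+\delta)<\tfrac14+\tfrac a2-\delta.$$

Run the method on the problem of Theorem 5.1, with $m$ sufficiently large. If $\Phi$ is satisfiable, it makes fewer than $m^{1/4+a/2-\delta}$ steps. If $\Phi$ is unsatisfiable, it makes at least that many, by (2.2). Counting the steps decides satisfiability in polynomial time, a contradiction. □

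We add three comments on the scope of these results.

1. A linear program is a semidefinite program with diagonal matrices, and $f$ is then the log-determinant barrier. So the lower bounds apply to semidefinite programming, and to any other class of barriers containing the instances (5.1). The upper bound (1.3) holds for all self-concordant barriers on bounded sets.

2. Theorem 5.1(iii) bounds the distance in the whole orthant. Hence a method gains nothing from positive intermediate iterates that violate the equations. The exponents also stay the same if steps of Riemannian length $m^{o(1)}$ are allowed.

3. The barrier in (5.1) has almost the smallest possible parameter. Fixing $z$ and $u$ cuts out of $Q$ a simplex of dimension $p'-1$. By [15, Proposition 2.3.6], every self-concordant barrier for $Q$ has parameter at least $p'-1=(1-o(1))m$.

### 5.2 Reaching a Plane from the Center of a Simplex

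Let $\Delta=\{x\in R^m:x>0,\ \langle e,x\rangle=m\}$, and let $\mathcal F$ be a nonempty intersection of $\Delta$ with a rational affine subspace. We want to get from $e$ to $\mathcal F$ by short steps in $\Delta$. This is a special case of the feasibility problem in [14, Sect. 5.2]. Now the domain and its metric are fixed, and only the target depends on the input.

Put $\sigma=\sigma(e,\mathcal F)$, with the distance measured in $\Delta$. By Theorem 3.1, the step bound (3.2) is attained in polynomial time. The matching lower bound is as follows.

**Theorem 5.2** *Fix a rational $a\in[0,\frac12)$ and $0<\delta<\frac18-\frac a4$. It is NP-hard to distinguish $\sigma\le m^{a+\delta}$ from $\sigma\ge m^{1/4+a/2-\delta}$.*

*Proof* Take $\mathcal F=\{x\in Q:u=\frac12\}$, with $Q$ given by (5.1). If $\Phi$ is satisfiable, the segment used in (5.5) lies in $\Delta$ and meets $\mathcal F$ at $\tau=\frac12$. If $\Phi$ is unsatisfiable, combine Theorem 5.1(iii) with inequality (2.1) for $\Delta$. □

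### 5.3 Arbitrary Starting Point

The bounds of Sect. 3 use the fact that the route starts at the minimizer of the barrier. Without this assumption, the threshold exponent is $1/2$.

**Theorem 5.3** *Let $Q=\{x\in R^m:x>0,\ Ax=b\}$ and $\bar x\in Q$. Let $\mathcal T$ be a nonempty intersection of $Q$ with a polyhedron. Assume that all data are rational, and put $\sigma=\sigma(\bar x,\mathcal T)$.*

(i) *There is a polynomial-time short-step method that gets from $\bar x$ to $\mathcal T$ in $O(1)\sqrt m\,(1+\sigma)$ steps.*

(ii) *Fix a rational $a\ge0$ and $\delta\in(0,\frac14)$. It is NP-hard to distinguish $\sigma\le m^{a+\delta}$ from $\sigma\ge m^{a+1/2-\delta}$. This holds even if $Q$ is bounded and $\mathcal T$ is the set where the optimality gap of a linear objective is at most half of its value at $\bar x$.*

*Proof* (i) By linear programming, find the least integer $j\ge0$ such that some $y\in\mathcal T$ satisfies $2^{-j}\bar x\le y\le2^j\bar x$. This $j$ is polynomially bounded, because $\mathcal T$ contains a rational point of polynomial size. By (2.1), $j\ln2\le\sigma+\ln2$. By Lemma 2.1, the segment $[\bar x,y]$ has length at most $2\sqrt m(\sigma+\ln2)$, and we trace it.

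(ii) Apply Theorem 4.1 with $\gamma<\delta$. Put $m=n+1$ and $M=n2^{\lceil n^a\rceil}$; this integer has polynomial bit length. Let

$$Q=\{(z,u)>0:\ z\in\mathcal Z,\ \mu(z)=1+2M(1-u)\},\qquad\bar x=e,\qquad\mathcal T=\{(z,u)\in Q:u\le\tfrac12\}.$$

The set $Q$ is bounded, and the infimum of $u$ over $Q$ is zero.

If $\Phi$ is satisfiable, move $z$ along the vector of Theorem 4.1(i) while $u$ decreases to $\frac12$. This gives

$$\sigma\le n^{\gamma/2}\ln(1+Mn)+\ln2\le O(1)\,n^{a+\gamma/2}\ln n.$$

If $\Phi$ is unsatisfiable, every point of $\mathcal T$ has at least $n^{1-\gamma}$ coordinates not smaller than $n^{-\gamma}M\ge2^{n^a}$. By (2.1),

$$\sigma\ge n^{a+1/2-\gamma/2}\ln2.$$

For large $n$, these two estimates give the claim. □

The proof of (ii) also applies to the distance, measured in the whole orthant, from $e$ to the set $\{(z,u)\in Q:u=\frac12\}$. This is the unbounded setting of [14, Example 1.1]. So the two exponents that appear in [14], $1/4$ for bounded sets and $1/2$ for the orthant, are both exact thresholds for polynomial-time short-step methods unless P = NP.
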